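# What the Shared Factors Reveal in Federated Generalized Tensor Factorization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated tensor factorization keeps the patient factor at the hospitals, and this is taken to protect individual records. We ask whether the protection survives when least squares is replaced by a generalized loss. Minimizing over a ridge-regularized patient factor leaves one function of the shared factors, summed over all patients. Under least squares, this function depends on the data only through a Gram matrix. We prove that for a broad class of analytic convex losses, including the Bernoulli logit and Poisson log losses, it determines *every record*, up to explicit symmetries. This holds for every rank, every tensor order and any number of patients. Among exponential families on the whole natural parameter line, with a generic intercept, only the Gaussian hides the records. For the logit loss we also give a polynomial-time algorithm by which a server that chooses the shared factors recovers any sparse binary tensor exactly. It needs only inverse-polynomial precision, and it works through secure aggregation and one-bit compression with error feedback.

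**KEYWORDS:** Tensor Factorization, Federated Learning, Identifiability, Data Reconstruction

## 1 INTRODUCTION

Hospitals can learn common phenotypes by jointly factorizing a tensor whose modes are patients, diagnoses, procedures and medications. Federated methods [9, 10] exchange information about the feature modes only. Each hospital keeps its records and its rows of the patient factor.

For least squares, this design has a structural justification. Rotating the tensor along the patient mode mixes the patients together and leaves the optimization problem for the shared factors unchanged. That problem therefore contains nothing beyond second moments, however large the cohort is.

Ma, Zhang, Lou, Xiong and Ho [10] extended federated factorization to the generalized losses of [7], which suit binary and count data better. Their algorithm, FedGTF-EF, also keeps the patient mode local for the sake of privacy. However, a generalized loss has no rotation invariance. This raises a question: **once the patient factor has been eliminated, how much of the cohort remains in the objective?**

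### 1.1 Contributions

First, we show that essentially all of it remains. The contributions of distinct records to the objective are linearly independent, apart from records that contribute nothing and records related by a scaling symmetry (Theorem 4.1). For the logit loss, the only ambiguity is between a record and its complement. We need no separation, randomness or rank condition on the data.

Second, we show that the protection is special to least squares. It characterizes the Gaussian among exponential families (Theorem 4.2). An $\ell_1$ penalty on the patient factor, as in FedGTF-EF-prox, destroys it even for least squares (Proposition 4.4).

Third, we show that the leak does not require exact arithmetic. For the logit loss, polynomially many approximate gradients suffice to reconstruct sparse records (Theorem 4.5). These gradients can be read from aggregated one-bit messages (Corollary 4.6).

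## 2 PRELIMINARIES AND BACKGROUND

### 2.1 Notation

The data tensor has size $I_1\times\dots\times I_D$ and entries in a set $\mathbb X$. We write $u_+=\max\{u,0\}$.

**Table 1: Symbols**

| Symbol | Definition |
|---|---|
| $n,\ J,\ N$ | $I_1,\ I_2,\ I_2\cdots I_D$ |
| $x\in\mathbb X^N$ | One patient's record |
| $x_{jk}$ | Entry with mode-2 index $j$ and $k=(k_3,\dots,k_D)$ |
| slice $j$ of $x$ | The entries $(x_{jk})_k$ |
| $X\in\mathbb X^{n\times N}$ | The cohort, with one record per row |
| $\mathbf B$ | The shared factors $(\mathbf A_{(2)},\dots,\mathbf A_{(D)})$, each with $R$ columns |
| $\mathbf H\in\mathbb R^{N\times R}$ | Their Khatri–Rao product |

### 2.2 Federated Generalized Tensor Factorization

Let $f(m,x)$ be the loss of the model value $m$ on an entry $x$. Subtracting a constant, we normalize $f(0,x)=0$. Give the patient factor the regularizer $\frac\lambda2\|\mathbf A_{(1)}\|_F^2$, with any $\lambda>0$. The regularizers of the shared factors do not involve the data, so we omit them. Minimizing over the patient factor gives the *reduced objective*

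$$\Phi_X(\mathbf B)=\sum_{x\in X}\varphi_x(\mathbf B),\qquad \varphi_x(\mathbf B)=\min_{a\in\mathbb R^R}\Big\{\sum_{j,k}f\big((\mathbf Ha)_{jk},x_{jk}\big)+\frac\lambda2\|a\|^2\Big\}.\tag{1}$$

For least squares,

$$\Phi_X(\mathbf B)=-\tfrac12\operatorname{tr}\big[\mathbf H(\mathbf H^\top\mathbf H+\lambda I)^{-1}\mathbf H^\top X^\top X\big].\tag{2}$$

**Existing privacy analyses.** Kim et al. [9] argue for the privacy of least-squares federated factorization by comparing the number of equations in a message with the number of unknowns. Chai et al. [2] recover ratings from two consecutive gradients when a client is a single user and its messages are visible. Gao et al. [6] study related attacks under several partitions of the data. Faes et al. [3] test membership inference against a federated tensor decomposition. These works concern least-squares models. To our knowledge, no earlier result determines how the information in (1) depends on the loss.

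### 2.3 Reconstruction and Error Feedback

**Gradient inversion.** Wang, Lee and Lei [13] provably recover linearly independent samples from a neural network gradient. Fowl et al. [5] recover samples from large aggregates by modifying the network. We leave the model unchanged and allow $n$ to exceed $N$ by any amount.

**Identification from singularities.** Fefferman [4] identifies a neural network from the complex singularities of its output. Our main proof shares that idea, but our singularities are branch points of an implicitly defined minimizer. One step of our algorithm reads vectors from jumps in derivatives, as in model extraction [1, 11].

**Error feedback.** In FedGTF-EF, a client with stochastic gradient $\mathbf G$ and memory $\mathbf E$ sends $\Delta=\mathtt{Sign}(\gamma\mathbf G+\mathbf E)$ and stores $\gamma\mathbf G+\mathbf E-\Delta$. On $\mathbb R^q$, the compressor $\mathtt{Sign}(p)=\frac{\|p\|_1}{q}\operatorname{sign}(p)$ satisfies $\|p-\mathtt{Sign}(p)\|^2\le(1-1/q)\|p\|^2$ [8].

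## 3 PROPOSED METHODS

### 3.1 Observation Model

We assume that the clients fit their patient factors to the current shared factors before they report. By the envelope theorem, their mode-2 gradients then sum to $\nabla_{\mathbf A_{(2)}}\Phi_X(\mathbf B)$. The server sees only this sum, as under secure aggregation. Since $\Phi_X=0$ when $\mathbf A_{(2)}=0$, this gradient field determines $\Phi_X$.

The model idealizes methods that refit local parameters in each round [12]. For FedGTF-EF, it describes the regime in which the patient block has reached its optimum.

### 3.2 Reconstruction under the Logit Loss

The server gives one diagnosis $j$ a very large weight. This forces the factor of every patient with that diagnosis to be nearly zero. For the other patients it acts as a sign constraint. Small weights on the remaining diagnoses then produce a piecewise quadratic response, whose pieces encode the records.

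Let $c=c_3\circ\dots\circ c_D$, where the $c_d$ are positive integer vectors. For a binary record put $s=1-2x$. Let $X_j$ be the multiset of records whose slice $j$ is zero. For integer vectors $b=(b_l)_{l\ne j}$, define

$$w(x,c)=\Big(\sum_kc_ks_{lk}\Big)_{l\ne j},\qquad Q_j(b,c)=\sum_{x\in X_j}\langle b,w(x,c)\rangle_+^2 .$$

**Algorithm 1: Reconstruction from aggregated gradients**

Draw $c_3,\dots,c_D$ at random. For each $j=1,\dots,J$:

1. To evaluate $Q_j(b,c)$, broadcast factors whose first columns are $-(Ze_j+\varepsilon b),c_3,\dots,c_D$ and whose other columns are zero. Round $\frac4\varepsilon\langle b,\nabla_{\mathbf A_{(2)}(:,1)}\Phi_X\rangle$ to an integer.
2. Compute second differences of $Q_j(\cdot,c)$ along a random line. Read the multiset $\{w(x,c):x\in X_j\}$ from their jumps.
3. Repeat with perturbations of $c$, and take differences to obtain every entry of every record in $X_j$.

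Here $\lambda=1$, which can be arranged by rescaling $\mathbf A_{(2)}$. The parameters are given in Appendix B.

## 4 ANALYSIS

### 4.1 Identifiability Analysis

**Assumption 4.1.** For every $x\in\mathbb X$, the function $f(\cdot,x)$ is real analytic and strictly convex on $\mathbb R$.

**Assumption 4.2** (Non-quadratic growth). One of the following holds.

- **(a)** $f(m,x)/m^2\to\infty$ as $m\to+\infty$ for all $x$, or as $m\to-\infty$ for all $x$.
- **(b)** Every $f(\cdot,x)$ is bounded below, and $f(m,x)/m^2\to0$ as $|m|\to\infty$. Up to the reflection $m\mapsto-m$, at most one of these functions fails to attain its minimum.

Two kinds of information are always lost. Call a record *null* if $\partial_mf(0,x_{jk})=0$ for all $j,k$. Then $\varphi_x=0$. Call $x'$ *similar* to $x$, with real ratio $\rho\ne0$, if

$$f(\rho m,x'_{jk})=\rho^2f(m,x_{jk})\quad\text{for all }m,j,k.$$

Substituting $\rho a$ for $a$ in (1) gives $\varphi_{x'}=\rho^2\varphi_x$. Our main theorem says that nothing else is lost.

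**Theorem 4.1.** *Suppose that Assumptions 4.1 and 4.2 hold, and let $D\ge2$, $R\ge1$ and $J\ge3$. For any finite family of non-null, pairwise non-similar records, the functions $\varphi_x$ are linearly independent on every nonempty open set of shared factors.*

*In particular, if all similarity ratios are $\pm1$, then $\Phi_X$ determines the number of patients in every non-null similarity class.*

*Remark 1.* The function $\Phi_X$ has only $R\sum_{d\ge2}I_d$ arguments, while one record has $\prod_{d\ge2}I_d$ entries and $n$ is unrestricted. The proof continues the ridge parameter to negative values until some patient's factor branches. It then shows that only a similar record can cancel that branch point.

For exponential families, a generic intercept can replace the growth assumption.

**Theorem 4.2.** *Let $\psi$ be real analytic and strictly convex on $\mathbb R$, let $J\ge3$, and let $f(m,x)=\psi(m_0+m)-\psi(m_0)-xm$.*

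1. *If $\psi$ is quadratic, then $\Phi_X$ depends only on the Gram matrix of the records $x-\psi'(m_0)\mathbf 1$.*
2. *Otherwise, for all but countably many $m_0$, the functions $\varphi_x$ with $x\neq\psi'(m_0)\mathbf 1$ are linearly independent on every nonempty open set.*

In exact arithmetic, the server does not have to choose its queries.

**Corollary 4.3.** *Suppose that $\mathbb X$ is countable and Assumption 4.1 holds. For almost every $\mathbf B$, the single matrix $\nabla_{\mathbf A_{(2)}}\Phi_X(\mathbf B)$ determines $\Phi_X$ among all finite cohorts.*

**Nonsmooth regularization case.** Formula (2) also depends on the choice of regularizer.

**Proposition 4.4.** *Use least squares and add $\mu\|a\|_1$ to the minimization in (1), with $\mu>0$. For nonzero records that are distinct up to sign, the functions $\varphi_x$ are linearly independent on the space of all shared factors.*

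### 4.2 Complexity Analysis

**Assumption 4.3** (Sparse records). The data are binary. Every record has at least two all-zero slices and no all-one slice.

Thus each patient lacks at least two diagnoses, and no diagnosis occurs with every combination of the other codes. The missing diagnoses may vary between patients.

**Theorem 4.5.** *Fix $D\ge3$. Use the logit loss $\log(1+e^m)-xm$, with $\lambda=1$ and any $R\ge1$, and suppose that Assumption 4.3 holds. Given $n$, Algorithm 1 outputs the exact multiset of records with probability at least $0.9$. Its number of queries, the entries of its queries and its decoding time are bounded by $\operatorname{poly}(n,N)$. Each gradient entry may have an arbitrary error of size $1/\operatorname{poly}(n,N)$.*

**Corollary 4.6.** *Suppose instead that the clients send $\mathtt{Sign}$ messages with error feedback, starting from zero memory. Suppose that their stochastic gradients are conditionally unbiased and polynomially bounded at the queried points. A server that sets the shared factors and sees only the sum of the messages recovers the records with probability at least $0.8$, using $\operatorname{poly}(n,N,R)$ mode-2 rounds.*

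*Remark 2.* Uniform fiber sampling, rescaled to be unbiased, meets these conditions. Indeed, $|\partial_mf|\le1$, and comparison with $a=0$ gives $\|a\|^2\le2N\log2$ for every fitted patient factor. The polynomials in Theorem 4.5 have high degree, and we do not claim a practical attack.

## 5 EXAMPLES

Table 2 applies Theorem 4.1 to common losses. Its last two columns follow by comparing derivatives and minimizers in the definitions.

**Table 2: What the reduced objective leaves undetermined**

| Loss | Case | Null record | Other similar records |
|---|---|---|---|
| Logit, $\log(1+e^m)-xm$, $x\in\{0,1\}$ | (b) | none | $\mathbf 1-x$ |
| Poisson log, $e^m-xm$ | (a) | $\mathbf 1$ | none |
| Negative binomial, $(r+x)\log(1+e^m)-xm$, $r>0$, $x\ge0$ | (b) | $r\mathbf 1$ | none |
| Gamma log, $xe^{-m}+m$, $x>0$ | (a) | $\mathbf 1$ | none |
| $\log\cosh(m-x)$ or $\sqrt{1+(m-x)^2}$ | (b) | $0$ | $-x$ |
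| $(m-x)^4$ | (a) | $0$ | $-x$ |

For a concrete comparison, let $J\ge3$ and take records that vanish outside three entries of one slice, where slices have at least four entries. The cohorts $\{000,011,101,110\}$ and $\{100,010,001,111\}$ have no record in common, but they have the same Gram matrix. By (2), no number of exact least-squares queries distinguishes them. Under the logit loss, Algorithm 1 recovers either one.

## 6 CONCLUSION

Under least squares with a ridge penalty, eliminating the patient factor reduces a cohort to its second moments. Under the generalized losses studied here, it retains the individual records. Privacy for these models must therefore come from an additional mechanism, such as differential privacy or restrictions on the server's queries.

Theorem 4.1 does not cover $\lambda=0$, non-analytic losses, losses defined on a half-line, or losses of quadratic growth such as the probit loss. We also leave open what a passive server learns at finite precision from a run with interleaved stochastic patient updates.

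## APPENDIX

## A IDENTIFIABILITY ANALYSIS

### A.1 Proof of Theorem 4.1

Suppose that $\sum_i\alpha_i\varphi_{x_i}=0$ on an open set, with every $\alpha_i\ne0$. The Hessian in (1) is at least $\lambda I$, so each $\varphi_x$ is real analytic by the implicit function theorem. The relation therefore holds everywhere. Note that the assumptions prevent any $f(\cdot,x)$ from being a polynomial of degree at most two.

#### A.1.1 Reduction to matrices

For a positive rank-one $c=c_3\circ\dots\circ c_D$, put

$$g_{ij}(m)=\sum_kf\big(c_km,(x_i)_{jk}\big),\qquad y_i=\big(g_{ij}'(0)\big)_{j\le J}.$$

If $D=2$, take $c=1$. The functions $g_{ij}$ inherit Assumptions 4.1 and 4.2. In case (b), this is because such a sum fails to attain its minimum only if all its terms are monotone in the same direction. In particular, no $g_{ij}$ is a polynomial of degree at most two.

**Lemma A.1.** *For almost every positive $(c_3,\dots,c_D)$, all $y_i$ are nonzero, and there are no $i\ne i'$ and real $\rho\neq0$ with $g_{i'j}(\rho m)=\rho^2g_{ij}(m)$ for all $j,m$.*

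*Proof.* For $D=2$ this is the hypothesis. Otherwise write $f(m,x)=\sum_{r\ge1}f_r(x)m^r$ near zero. For two of the records $x,\tilde x$, let $P_{jr}(c)=\sum_kf_r(x_{jk})c_k^r$, and define $\tilde P_{jr}$ likewise. Since $x$ is not null, some polynomial $P_{j1}$ is nonzero. This proves the first claim.

The relation in the second claim says that

$$\rho^{r-2}\tilde P_{jr}(c)=P_{jr}(c)\quad\text{for all }j,r.\tag{3}$$

Fix $j$ with $P_{j1}\not\equiv0$, and fix $r\ge3$ and $k$ with $f_r(x_{jk})\ne0$. Off a null set, (3) gives $\rho=\tilde P_{j1}/P_{j1}$ and

$$\tilde P_{j1}^{\,r-2}\tilde P_{jr}=P_{j1}^{\,r-2}P_{jr}.$$

If this is not a polynomial identity, we are done, so suppose that it is. Each monomial on either side factors uniquely as some $c_{k'}^r$ times a monomial of degree $r-2$ in each mode, because exactly one variable in each mode has exponent at least $r$. Hence $\tilde P_{j1}^{\,r-2}f_r(\tilde x_{jk})=P_{j1}^{\,r-2}f_r(x_{jk})$.

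Thus $\rho^{r-2}$ is a constant, and $\rho$ has at most two possible values. For each of them, some equation in (3) is a nontrivial polynomial equation in $c$, since the records are not similar. ∎

Fix such a $c$. Take the first columns of the shared factors to be $\sqrt{\lambda/t}\,h,c_3,\dots,c_D$, with $h\in\mathbb R^J$ and $t>0$, and set the other columns to zero. Rescaling $a$ gives

$$\varphi_{x_i}=\min_{a\in\mathbb R}\Big\{\sum_jg_{ij}(h_ja)+\frac t2a^2\Big\}.$$

The minimizer $a_i(h,t)$ is a simple root of

$$E_i(a;h,t)=ta+\sum_jh_jg_{ij}'(h_ja).$$

For $a\neq0$, we have $E_i=a(t-T_i)$, where

$$T_i(a;h)=-\frac1a\sum_jh_jg_{ij}'(h_ja).$$

For real $h\ne0$, the function $T_i(\cdot;h)$ is nonconstant. Otherwise $\sum_jg_{ij}(h_ja)$ would be a strictly convex quadratic, contrary to Assumption 4.2.

Differentiating the linear relation in $t$ gives

$$\sum_i\alpha_i\,a_i(h,t)^2=0.\tag{4}$$

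This identity persists when all the roots are continued analytically along a path.

#### A.1.2 Reaching a multiple root

**Lemma A.2.** *There is a real path from the region $t>0$ to a point $(h^*,t^*)$, with $h^*\neq0$, such that:*

- *before the endpoint, all $a_i$ continue as simple real roots;*
- *at the endpoint, they have finite limits $a_i^*$;*
- *the set $\mathcal D$ of indices for which $a_i^*$ is a multiple root is nonempty, and $a_i^*\ne0$ for $i\in\mathcal D$.*

*Proof in case (b).* Fix $h$ with no zero coordinate and with $\langle h,y_i\rangle\ne0$ for all $i$. Then zero is never a root.

As $t\downarrow0$, the root $a_i$ stays bounded if $\sum_jg_{ij}(h_ja)$ attains its minimum. Otherwise $|a_i|\to\infty$. In the latter case all terms of the sum are monotone in the same direction, which determines $(g_{ij})_j$ up to a common reflection. By Lemma A.1 this occurs for at most one $i$. By (4), it therefore occurs for none.

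Now decrease $t$ along the real line. While the roots are simple, $\partial_aE_i>0$ and $\partial_ta_i=-a_i/\partial_aE_i$, so each $|a_i|$ increases. Convexity and (b) give $T_i(a;h)\to0$ as $|a|\to\infty$. Thus no root escapes to infinity at a negative value of $t$. Moreover, $t=T_1(a_1;h)$ stays bounded, so the continuation must stop at a finite $t^*$. There some limiting root is multiple.

*Proof in case (a).* Let $\mathcal U$ be the open cone of vectors with coordinates of both signs. Convexity gives $h_jg_{ij}'(h_ja)/a\ge h_jg_{ij}'(0)/a$ for every $j$. For $h\in\mathcal U$, at least one of these terms tends to $+\infty$ at each end of the $a$-axis. Hence $T_i(a;h)\to-\infty$ as $|a|\to\infty$, locally uniformly on $\mathcal U$. So the real roots are bounded over compact subsets of $\mathcal U\times\mathbb R$.

Put $t(h)=T_1(1;h)$, so that $a=1$ is a root of $E_1(\cdot;h,t(h))$. Put $\kappa(h)=\partial_aE_1(1;h,t(h))$. Both $t(h)$ and $\kappa(h)$ equal $-\langle h,y_1\rangle+O(\|h\|^2)$.

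Since $J\ge3$, the hyperplane $y_1^\perp$ contains a nonzero vector with coordinate sum zero, and this vector lies in $\mathcal U$. Take nearby points on the two sides of the hyperplane and scale them down. This gives a segment $[h^0,h^1]\subset\mathcal U$ with $t(h^0)>0$ and $\kappa(h^1)<0$.

Along this segment, zero is a multiple root of $E_i$ only where

$$\langle h,y_i\rangle=0\quad\text{and}\quad\sum_j\big[h_j^2g_{ij}''(0)-h_jg_{1j}'(h_j)\big]=0.\tag{5}$$

None of the summands is affine, so their sum cannot vanish on a whole hyperplane. To see this, solve the hyperplane equation for one coordinate. If another coordinate is absent from the solution, its summand would be constant. Otherwise, a mixed derivative in two free coordinates would show that the summand of the solved coordinate is affine. Thus (5) defines a null subset of $y_i^\perp$, and a generic small perturbation of the segment avoids it for every $i$.

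Continue the roots along $(h,t(h))$. We have $a_1\equiv1$, and $\kappa$ changes sign, so the continuation by simple roots stops at some first point. Each root has a limit there, since its limit set is bounded, connected and contained in a discrete zero set. Some limit is a multiple root, and every multiple limit is nonzero because the segment avoids (5). ∎

#### A.1.3 Two records must share a branch locus

Relabel so that $1\in\mathcal D$, and extend all functions holomorphically near the endpoint. For $i\in\mathcal D$ we have $\partial_aT_i(a_i^*;h^*)=0$. Choose a small closed disc $V_i$ about $a_i^*$ that excludes zero and contains no other solution of $T_i(a;h^*)=t^*$.

Next choose a disc $\Theta$ about $t^*$, and then a polydisc $\Omega$ about $h^*$, with the following properties for $h\in\Omega$.

1. For $i\notin\mathcal D$, the root near $a_i^*$ is holomorphic on $\Omega\times\Theta$.
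2. For $i\in\mathcal D$, the image $T_i(\partial V_i;h)$ misses $\overline\Theta$. So the roots in $V_i$ form a finite branched cover of $\Theta$.
3. The function $T_1(\cdot;h)$ has no holomorphic inverse branch $a:\Theta\to V_1$.

To obtain property 3, note that Cauchy's estimate for such a branch would give

$$|\partial_aT_1(a(t^*);h)|\ge\operatorname{rad}\Theta/\operatorname{rad}V_1 .$$

But all solutions of $T_1(a;h)=t^*$ in $V_1$ tend to the critical point $a_1^*$ as $h\to h^*$.

By Lemma A.2, identity (4) holds for branches of these local roots on some open product $\Omega'\times\Theta'\subset\Omega\times\Theta$. Fix $h\in\Omega'$. We claim that $T_1(\cdot;h)|_{V_1}$ shares a critical value with $T_i(\cdot;h)|_{V_i}$ for some $i\in\mathcal D\setminus\{1\}$.

Suppose not. Continue all roots in $\Theta$, avoiding the finitely many critical values. At a critical value of $T_1$, all the other roots are holomorphic. By (4), so is $a_1^2$, and hence so is $a_1$, since $0\notin V_1$. At every other point of $\Theta$, the root $a_1$ is holomorphic by the inverse function theorem. The monodromy theorem now extends $a_1$ to all of $\Theta$, contrary to property 3. This proves the claim.

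By Weierstrass preparation, on a smaller connected open set the critical points are given by finitely many holomorphic functions of $h$. One of the finitely many possible coincidences must then hold identically. We obtain $i\neq1$ and holomorphic critical points $a(h)\in V_1$ and $\tilde a(h)\in V_i$ such that

$$T_1(a(h);h)=T_i(\tilde a(h);h).\tag{6}$$

#### A.1.4 A shared branch locus forces similarity

Put $m_j=h_ja(h)$, $\rho=\tilde a(h)/a(h)$ and $\theta_{ij}(m)=(mg_{ij}'(m))'$. Differentiate (6) in $h_j$. The terms involving derivatives of $a$ and $\tilde a$ vanish, since these are critical points. This leaves

$$\Psi_j(\rho,m_j)=0,\qquad\text{where }\Psi_j(\rho,m)=\theta_{ij}(\rho m)-\rho\,\theta_{1j}(m).\tag{7}$$

The function $\Psi_j$ is holomorphic on the product of a small disc about $a_i^*/a_1^*$ and a connected neighborhood of the real interval between $0$ and $h_j^*a_1^*$. We may take the neighborhoods in A.1.3 small enough that $(\rho,m_j)$ lies in this product.

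Also $\Psi_j\not\equiv0$. Otherwise, comparing Taylor coefficients at $m=0$ for varying $\rho$ would make $\theta_{1j}$ a multiple of $m$, and $g_{1j}$ would be quadratic. Therefore (7) implies $d\rho\wedge dm_j=0$ for every $j$.

The Jacobian of $h\mapsto(m_j)_j$ is $aI+h(\nabla a)^\top$, which has rank at least $J-1\ge2$. The $dm_j$ therefore cannot all be multiples of one covector. Hence $d\rho=0$, and $\rho$ is constant.

Next, no $m_j$ is constant. If one were, the other $J-1$ would have independent differentials. The critical point equation is

$$\sum_l\big[m_l^2g_{1l}''(m_l)-m_lg_{1l}'(m_l)\big]=0,$$

so each of their summands would be constant. The operator $m^2\partial_m^2-m\partial_m$ multiplies $m^r$ by $r(r-2)$. The corresponding $g_{1l}$ would thus be quadratic, which is impossible.

By the open mapping and identity theorems, $\Psi_j(\rho,\cdot)\equiv0$ for all $j$. Setting $m=0$ gives $y_i=\rho y_1$, so $\rho$ is real. Comparing the remaining Taylor coefficients gives $g_{ij}(\rho m)=\rho^2g_{1j}(m)$ near zero, and hence on $\mathbb R$. This contradicts Lemma A.1 and proves linear independence.

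The last assertion of the theorem follows by grouping the terms of $\Phi_X-\Phi_{X'}$ by similarity class. ∎

### A.2 Proof of Theorem 4.2

Part 1 is (2) after centering and rescaling.

Suppose that $\psi$ is a non-quadratic polynomial. It has even degree at least four, so Theorem 4.1 applies. If $\psi'''(m_0)\ne0$, comparing third and then first derivatives shows that similar records have $\rho=1$ and are equal. This excludes only finitely many $m_0$.

Now suppose that $\psi$ is not a polynomial. Outside a countable set of $m_0$, we have $\psi^{(r)}(m_0)\ne0$ for all $r\ge2$. Consider a relation $\sum_i\alpha_i\varphi_{x_i}=0$ among distinct non-null records. By analyticity it holds everywhere. Choose a positive rank-one $h\in\mathbb R^N$ for which the numbers $\xi_i=\langle h,x_i-\psi'(m_0)\mathbf 1\rangle$ are distinct and nonzero. A generic choice works.

As in (4), we have $\sum_i\alpha_ia_i^2=0$, where, with $z=1/t$,

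$$a_i=z\big(\xi_i-\beta(a_i)\big),\qquad\beta(a)=\sum_{j,k}h_{jk}\big[\psi'(m_0+h_{jk}a)-\psi'(m_0)\big].$$

Lagrange inversion gives $[z^r]a_i^2=p_r(\xi_i)$, where $p_r(\xi)=\frac2r[a^{r-2}](\xi-\beta(a))^r$. For $r\ge3$, the polynomial $p_r$ is divisible by $\xi^2$ and has degree $r-1$, with leading coefficient

$$-\frac{2\,\psi^{(r-1)}(m_0)}{(r-2)!}\sum_{j,k}h_{jk}^{r-1}\ne0 .$$

These polynomials span $\xi^2\mathbb R[\xi]$. Thus $\sum_i\alpha_i\xi_i^2q(\xi_i)=0$ for every polynomial $q$. Interpolation gives $\alpha_i=0$ for all $i$. ∎

### A.3 Proofs of Corollary 4.3 and Proposition 4.4

If $\Phi_X\ne\Phi_{X'}$, then $\nabla_{\mathbf A_{(2)}}(\Phi_X-\Phi_{X'})$ is a nonzero analytic map, so its zero set is null. There are only countably many pairs of cohorts. This proves the corollary.

For the proposition, let $\mathbf H$ have a single nonzero column $h$. Then

$$\varphi_x=-\frac{(|\langle h,x\rangle|-\mu)_+^2}{2(\lambda+\|h\|^2)}.$$

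Consider a relation in which every coefficient is nonzero. For a generic rank-one $h$, the values $|\langle h,x_i\rangle|$ are distinct and nonzero. Scale $h$ so that only the largest exceeds $\mu$. Exactly one term of the relation is then nonzero, a contradiction. ∎

## B ANALYSIS OF ALGORITHM 1

### B.1 Evaluating $Q_j$

Put $W=\|c\|_1$ and $\Lambda=(1+\|b\|_1)W$, and set

$$\varepsilon=\frac1{8n\Lambda^2},\qquad\eta=\varepsilon^3,\qquad Z=\varepsilon^{-6}.$$

**Lemma B.1.** *If each gradient entry has error at most $\varepsilon/(20\Lambda)$, then Step 1 returns $Q_j(b,c)$ exactly.*

*Proof.* Let $\sigma(u)=1/(1+e^{-u})$. Up to a constant, the loss is $\log(1+e^{sm})$. A patient's factor therefore solves $a=U(a)+\varepsilon p(a)$, where

$$U(a)=\sum_kZc_ks_{jk}\,\sigma(-Zc_ks_{jk}a),\qquad p(a)=\sum_{l\ne j,\,k}b_lc_ks_{lk}\,\sigma(-\varepsilon b_lc_ks_{lk}a).$$

This patient contributes $a\,p(a)$ to $\langle b,\nabla_{\mathbf A_{(2)}(:,1)}\Phi_X\rangle$. With $\xi=\langle b,w(x,c)\rangle$, we have

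$$|\xi|\le\Lambda,\qquad|p(a)|\le\Lambda,\qquad|p(a)-\xi/2|\le\varepsilon\Lambda^2|a|/4 .$$

For $a\ge\eta$, the terms of $U$ with $s_{jk}=1$ sum to at most $Z\Lambda e^{-Z\eta}\le\eta$. Each term with $s_{jk}=-1$ is at most $-Z/2$. So $a\ge\eta$ is impossible if slice $j$ contains a one. Symmetrically, $a\le-\eta$ is impossible because slice $j$ contains a zero. A record outside $X_j$ thus has $|a\,p(a)|\le\varepsilon^3\Lambda$.

For a record in $X_j$ we have $U>0$, and $U\le\eta$ when $a\ge\eta$. Hence $|a|\le2\varepsilon\Lambda$ and $|p(a)-\xi/2|\le\varepsilon^2\Lambda^3/2$. There are two cases.

- If $a\ge\eta$, then $|a-\varepsilon\xi/2|\le2\varepsilon^3\Lambda^3$.
- If $|a|<\eta$, then $\varepsilon p(a)<\eta$, so $\varepsilon\xi/2\le2\varepsilon^3\Lambda^3$.

In both cases $|a-\varepsilon\xi_+/2|\le3\varepsilon^3\Lambda^3$, and therefore

$$|a\,p(a)-\varepsilon\xi_+^2/4|\le4\varepsilon^3\Lambda^4 .$$

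Sum over the patients and multiply by $4/\varepsilon$. The result is within $16n\varepsilon^2\Lambda^4\le1/4$ of the integer $Q_j(b,c)$. The gradient error adds at most $1/5$. ∎

### B.2 Recovering the vectors $w(x,c)$

**Lemma B.2.** *For fixed $j,c$ and any integer $L\ge1$, the multiset $\{w(x,c):x\in X_j\}$ can be recovered with failure probability at most $n^2/L$. This takes $\operatorname{poly}(L,J,W)$ values of $Q_j(\cdot,c)$, at integer points of size $\operatorname{poly}(L,J,W)$.*

*Proof.* By Assumption 4.3, each vector $w$ has all its entries in $(-W,W]$ and at least one entry equal to $W$. So distinct vectors are not parallel.

Draw $b^0,b^1$ uniformly from $\{1,\dots,L\}^{J-1}$. By the Schwartz–Zippel lemma, except with probability $n^2/L$, the numbers $\tau_w=-\langle b^0,w\rangle/\langle b^1,w\rangle$ are defined and are distinct for distinct $w$. Their numerators and denominators are at most $C=LJW$ in absolute value. So they are at least $C^{-2}$ apart.

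Choose a prime $P\in(2C^2,4C^2]$. For each integer $u$ with $|u|\le PC+1$ and $P\nmid u$, put

$$b(u)=2W(Pb^0+ub^1).$$

The integer $\langle Pb^0+ub^1,w\rangle$ is nonzero modulo $P$, so $|\langle b(u),w\rangle|\ge2W$. Two unit steps cannot reverse its sign. The second differences of $Q_j(\cdot,c)$ at $b(u)$ therefore form the matrix

$$2\sum_{w:\ \langle b(u),w\rangle>0}\nu_w\,ww^\top,$$

where $\nu_w$ is the multiplicity of $w$.

Each inner product $\langle b(u),w\rangle$ changes sign once, at $u=P\tau_w$, which lies inside the scanned range. These points are more than $2$ apart, while consecutive admissible values of $u$ differ by at most $2$. Each nonzero jump of the matrix thus equals $\pm2\nu_www^\top$ for a single $w$. Its largest diagonal entry in absolute value is $2\nu_wW^2$, which gives $\nu_w$. The corresponding column, divided by its diagonal entry, is $w/W$. ∎

### B.3 Proof of Theorem 4.5

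Draw the entries of $c_3,\dots,c_D$ uniformly from $\{1,\dots,20Dn^2\}$. For each pair of distinct records, choose a slice on which they differ. The difference of their weighted sums on that slice is a nonzero polynomial of degree $D-2$. By Schwartz–Zippel, with probability at least $0.95$, the vector $w(x,c)$ distinguishes the distinct records within every $X_j$.

Let $M=8D\|c\|_1$. For each multi-index $k$ and each $S\subseteq\{3,\dots,D\}$, let $c^{k,S}$ be the rank-one tensor whose mode-$d$ factor is $Mc_d+e_{k_d}$ if $d\in S$, and $Mc_d$ otherwise. Then

$$\|M^{2-D}c^{k,S}-c\|_1\le\|c\|_1\big((1+1/M)^{D-2}-1\big)\le1/4 .$$

Apply Lemma B.2 to $c$ and to every $c^{k,S}$, for every $j$. This makes at most $2^DN$ calls. With $L=20\cdot2^DNn^2$, all of them succeed with probability at least $0.95$.

Rounding $M^{2-D}w(x,c^{k,S})$ gives $w(x,c)$, so the outputs of different calls can be matched record by record. By multilinearity,

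$$\sum_S(-1)^{D-2-|S|}\,w(x,c^{k,S})=(s_{lk})_{l\ne j}.$$

This recovers each record of $X_j$ with its multiplicity. Every record lies in some $X_j$, and appears there with its full multiplicity. For fixed $D$, all parameters, including $Z$ and $1/\varepsilon$, are polynomial in $n$ and $N$. ∎

### B.4 Proof of Corollary 4.6

Let $\Gamma$ bound the norms of the stochastic gradients, and let $K\le n$ be the number of clients. The compression inequality with $q=JR$ gives

$$\|\mathbf E_{\rm new}\|\le\Big(1-\frac1{2JR}\Big)(\|\mathbf E\|+\gamma\Gamma).$$

By induction, $\|\mathbf E\|\le2JR\gamma\Gamma$ throughout the run.

The server holds each query fixed for $T$ mode-2 rounds. A client's messages then telescope:

$$\sum\Delta=\gamma\sum\mathbf G+\mathbf E_{\rm start}-\mathbf E_{\rm end}.$$

Dividing the total over all clients by $\gamma T$ estimates $\nabla_{\mathbf A_{(2)}}\Phi_X$ with root mean square error at most $K\Gamma(T^{-1/2}+4JR/T)$. By Chebyshev's inequality and a union bound, a polynomial $T$ meets the tolerance of Lemma B.1 at all queries with probability at least $0.9$. Theorem 4.5 completes the proof. ∎

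## REFERENCES

[1] N. Carlini, M. Jagielski, and I. Mironov. 2020. Cryptanalytic extraction of neural network models. In *CRYPTO*.

[2] D. Chai, L. Wang, K. Chen, and Q. Yang. 2019. Secure federated matrix factorization. arXiv:1906.05108.

[3] A. Faes, S. M. van den Berg, and M. Amir Haeri. 2026. Privacy-preserving federated tensor decomposition of single-cell immune data: recovering multicellular programs across institutions. arXiv:2606.24938.

[4] C. Fefferman. 1994. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana* 10.

[5] L. Fowl, J. Geiping, W. Czaja, M. Goldblum, and T. Goldstein. 2022. Robbing the Fed: Directly obtaining private data in federated learning with modified models. In *ICLR*.

[6] D. Gao, B. Tan, C. Ju, V. W. Zheng, and Q. Yang. 2020. Privacy threats against federated matrix factorization. arXiv:2007.01587.

[7] D. Hong, T. G. Kolda, and J. A. Duersch. 2018. Generalized canonical polyadic tensor decomposition. arXiv:1808.07452.

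[8] S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi. 2019. Error feedback fixes SignSGD and other gradient compression schemes. In *ICML*.

[9] Y. Kim, J. Sun, H. Yu, and X. Jiang. 2017. Federated tensor factorization for computational phenotyping. In *KDD*.

[10] J. Ma, Q. Zhang, J. Lou, L. Xiong, and J. C. Ho. 2021. Communication efficient federated generalized tensor factorization for collaborative health data analytics. In *WWW*.

[11] S. Milli, L. Schmidt, A. D. Dragan, and M. Hardt. 2019. Model reconstruction from model explanations. In *Conference on Fairness, Accountability, and Transparency*.

[12] K. Singhal et al. 2021. Federated reconstruction: Partially local federated learning. arXiv:2102.03448.

[13] Z. Wang, J. D. Lee, and Q. Lei. 2022. Reconstructing training data from model gradient, provably. arXiv:2212.03714.
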